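\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TF}{\mathcal{T}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\cnt}{\mathrm{cnt}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\title{Sequence Length Independent Generalization\\ Characterizes Norm-Bounded Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Norm-bounded Transformers have generalization bounds that do not depend on the sequence length $T$. This paper proves a converse. Take any function of $T$ tokens that is stable under changing a small fraction of them. If an algorithm that treats the positions symmetrically learns it, under every distribution, from a number of samples independent of $T$, then it is uniformly approximated by a single layer Transformer with trainable positional embeddings whose dimensions and weights are bounded independently of $T$. Without stability, the same holds on slightly noisy inputs once the Transformer is given the word counts. In the other direction, we show that spectral norm bounds alone make deep Transformers generalize independently of length and width. The two directions give an exact characterization. Finally, we locate where the phenomenon ends: $o(\log T)$ samples force a stable function to be close to an average of sparse functions, while $O(\log T)$ samples do not.
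\end{abstract}

\section{INTRODUCTION}

The Transformer \citep{vaswani} is the default model for sequences, and the sequences it is given keep getting longer. Learning theory suggests that this length is statistically cheap. \citet{edelman} bounded the generalization gap of norm-bounded Transformers with only a logarithmic dependence on the length $T$, and read this as an inductive bias toward sparse functions. \citet{trauger} removed $T$ from the bound and offered that as further evidence for the same bias.

A generalization bound, however, only says that a class is small. It does not say what is in the class. It also leaves open that another architecture could learn entirely different functions with an equally length independent guarantee. We therefore ask which functions can be learned at all, by any method, from a number of samples that does not grow with $T$.

{\em Our main contribution is to show that, when the learner is not told the roles of the positions, the stable functions with this property are exactly those approximated by norm-bounded Transformers.} The result rests on one inequality. Let $f$ be $\lambda$-Lipschitz in the fraction of changed tokens, over a vocabulary of size $K$. Let $R_m(f)$ be the Rademacher complexity, on $m$ samples, of the functions obtained from $f$ by permuting positions. Then for every $m$ there is a single layer Transformer $g$, with a $\lambda K^m$-Lipschitz feedforward map, such that
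\[\max_x|f(x)-g(x)|\le R_m(f).\]
The estimation error of an arbitrary class thus bounds the approximation error of a Transformer. Some assumption about positions is unavoidable, since any single function is learned by the algorithm that always outputs it.

Section 2 sets up notation. Section 3 proves three lemmas on permuting a sample. Section 4 uses them to prove the inequality above and a version for functions with no regularity at all. It then bounds the Rademacher complexity of deep Transformers and states the characterization. Section 5 applies the results to masked word prediction. Section 6 shows that length independence does imply sparsity, and that a $\log T$ bound by itself does not.

\subsection{Related works}

Our starting point is \citet{trauger}. Later norm and rank based bounds include \citet{truong}, \citet{li} and \citet{sakai}, and \citet{yang} give tight VC dimension bounds for hard attention. All of these begin with a Transformer class and estimate its capacity. We know of no earlier result that begins with a capacity bound for an arbitrary class and produces a Transformer. \citet{furuya} characterize the maps that causal Transformers approximate across lengths. Their condition is continuity on uniformly regular inputs, whereas ours is learnability on arbitrary token sequences.

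The closest structure theorem comes from property testing. \citet{blais} show that a property testable from constantly many random coordinates is essentially determined by densities on constantly many parts. There, the sufficiency of a few coordinates is the hypothesis. Here it is a conclusion, drawn from the sufficiency of a few examples. Using the symmetry of a learner to limit what it learns goes back at least to \citet{ng}. \citet{abbe} characterize efficient weak learning by gradient descent in this way, under the uniform distribution. Our results are distribution free and place no limit on computation.

Our upper bound is closest to \citet{magen}, who show that Lipschitz functions of a Frobenius-bounded linear map have sample complexity $\exp(\tilde\Theta(\epsilon^{-2}))$. This covers one layer of uniform attention, and our lower bound and dimension reduction follow their arguments. Subsampling the tokens of a Transformer, as we do in Appendix~\ref{app:upper}, is also used by \citet{levin}.

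\section{BACKGROUND}

\subsection{Sequence Definitions}

Inputs are sequences $x\in[K]^T$ with $K\ge2$. Predictors and targets take values in $[-1,1]$. We write $\norm{\cdot}$ for the Euclidean norm, $\norm{f}_\infty=\max_x|f(x)|$, and $c,C$ for positive absolute constants that may change between uses.

Let $\cnt(x)\in\mathbb{Z}^K$ list how often each word occurs in $x$, and let $d_H(x,x')$ be the fraction of positions at which $x$ and $x'$ differ. We call $f$ \emph{$\lambda$-stable} if $|f(x)-f(x')|\le\lambda d_H(x,x')$ for all $x,x'$.

A permutation $\pi$ of $[T]$ acts by $(\pi x)_t=x_{\pi^{-1}(t)}$. The \emph{orbit} of $f$ consists of the functions $x\mapsto f(\pi x)$. A class is \emph{symmetric} if it contains the orbit of each of its members. The members themselves may depend on word order in any way.

\subsection{Rademacher Complexity}

We view a sample as an $m\times T$ matrix $X$ with rows $x_1,\dots,x_m$. With $\sigma$ uniform on $\{\pm1\}^m$, let
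\[\Rad(\F,X)=\E_\sigma\sup_{f\in\F}\frac1m\sum_{i=1}^m\sigma_if(x_i),\qquad \Rad_m(\F)=\max_X\Rad(\F,X).\]
This controls the generalization gap for Lipschitz losses \citep{ssbd}. For a single function $f$ we set
\[\Phi(X,\sigma)=\max_\pi\frac1m\sum_{i=1}^m\sigma_if(\pi x_i),\qquad R_m(f)=\max_X\E_\sigma\Phi(X,\sigma).\]
If $\F$ is symmetric, then $R_m(f)\le\Rad_m(\F)$ for every $f\in\F$.

We use three standard facts. Convex hulls do not change $\Rad$. Composing with a $\lambda$-Lipschitz scalar function multiplies it by at most $\lambda$. Finally, the bounded differences inequality gives
\begin{equation}\label{eq:union}
\Rad\Big(\bigcup_{j\le N}\F_j,X\Big)\le\max_j\Rad(\F_j,X)+\sqrt{\frac{2\log N}{m}}.
\end{equation}

\subsection{Covering Numbers and Learners}

Let $\mathcal N(\F,\epsilon)$ be the least number of functions needed to approximate every member of $\F$ within $\epsilon$ in $\norm{\cdot}_\infty$. Random covers will be just as useful.

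\begin{lemma}\label{lem:cover}
Fix $X$. Let $\mathcal C$ be a random set of at most $N$ functions such that $\E\min_{g\in\mathcal C}\frac1m\sum_i|f(x_i)-g(x_i)|\le\epsilon$ for each $f\in\F$. Then $\Rad(\F,X)\le\epsilon+\sqrt{2\log N/m}$.
\end{lemma}
\begin{proof}
For each $\sigma$ and $f$ we have $\frac1m\sum_i\sigma_if(x_i)\le\epsilon+\E_{\mathcal C}\max_{g\in\mathcal C}\frac1m\sum_i\sigma_ig(x_i)$. Take the supremum over $f$, average over $\sigma$, and apply \eqref{eq:union}.
\end{proof}

A learner is a possibly randomized map from $n$ examples to a predictor $\hat f$. The examples are i.i.d., with $x\sim\mathcal D$ and a label in $\{\pm1\}$ of conditional mean $f(x)$. The learner \emph{learns $f$ to error $\epsilon$} if, for every $\mathcal D$, $\E|\hat f(x)-f(x)|\le\epsilon$ on a fresh $x\sim\mathcal D$.

\begin{lemma}\label{lem:learner}
If one learner learns every $f\in\F$ to error $\epsilon$ from $n$ examples, then $\Rad_m(\F)\le\epsilon+\sqrt{2n/m}$.
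\end{lemma}
\begin{proof}
The idea is that of \citet{benedek}. Let $\mathcal D$ be uniform on the rows of $X$. Draw the $n$ inputs and the learner's seed, and let $\mathcal C$ consist of its outputs on all $2^n$ labelings. Now apply Lemma~\ref{lem:cover}.
\end{proof}

\subsection{Self-Attention and Transformers}\label{sec:tf}

Let $\Ball$ be the unit ball of $\R^d$. An \emph{embedding} is a family of vectors $e_t(a)\in\Ball$, for $t\in[T]$ and $a\in[K]$. The input layer is $h^0_t=e_t(x_t)$, together with a constant $h^0_0\in\Ball$ at the $[CLS]$ index $0$. Head $j\in[H]$ of layer $l\in[L]$ computes
\[z_t^{l,j}=\sum_sp_{ts}h_s^{l-1},\qquad p_{ts}\propto A_{ts}^{l,j}\exp\psi_{ts}^{l,j}(h_t^{l-1},h_s^{l-1}),\]
and the layer returns
\[h_t^l=\phi_t^l\big(h_t^{l-1},z_t^{l,1},\dots,z_t^{l,H}\big).\]
The prediction is $w^\top h_0^L$ with $\norm{w}\le1$. The masks $A^{l,j}$ are row-stochastic matrices fixed in advance. The model is \emph{unmasked} if all their rows are uniform on $[T]$.

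For $B\ge1$, the class $\TF(B,L,H)$ allows every dimension $d$, every embedding, all scores $\psi$ that are bounded by $B$ and $B$-Lipschitz in each argument, and all $B$-Lipschitz maps $\phi:\Ball^{H+1}\to\Ball$. It contains the blocks of \citet{edelman} and \citet{trauger}, where $\psi(h,h')=h^\top W_{QK}h'$ and $\phi$ consists of the value and output matrices, the activation and the projection onto $\Ball$. For those blocks $B$ is determined by $H$, the Lipschitz constant of the activation and the \emph{spectral} norms.

The usual sum of a word embedding and a trainable positional embedding is, after scaling, an embedding in our sense. Conversely, one position-wise ReLU layer recovers $e_t(a)$ from the one-hot vector of $a$ and the positional vector $(e_t(b))_b$, since coordinatewise
\[e_t(a)=\sum_b\Big[\mathrm{ReLU}\big(e_t(b)-\mathbf 1_{a\ne b}\big)-\mathrm{ReLU}\big(-e_t(b)-\mathbf 1_{a\ne b}\big)\Big].\]

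A \emph{pooling Transformer with constant $M$} is a function
\[g(x)=\phi(z(x)),\qquad z(x)=\frac1T\sum_{t=1}^Te_t(x_t),\]
where $\phi:\R^d\to[-1,1]$ is $M$-Lipschitz. This is an unmasked single layer Transformer with $W_{QK}=0$, or equivalently a Deep Sets model \citep{zaheer} on word and position pairs.

We write $D(x,x')=\norm{z(x)-z(x')}$. It depends only on the Gram matrix $G$ of the embedding. These Gram matrices are the positive semidefinite matrices with diagonal at most $1$, which form a compact convex set $\mathcal G$. Since $D^2$ is linear in $G$, the distance $D=D_G$ is continuous and concave in $G$. We will combine this with the minimax theorem: minimum and maximum commute for a continuous convex-concave function on a product of compact convex sets \citep{sion}.

\section{PERMUTATION LEMMAS}

Permuting positions permutes the columns of the sample. All that survives is the empirical distribution $\col(X)$ of the columns, and this lives on $[K]^m$, a set whose size does not depend on $T$. Let
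\[\tau(X,Y)=\tfrac12\norm{\col(X)-\col(Y)}_1.\]
By matching equal columns, some permutation makes $X$ agree with $Y$ on all but $\tau(X,Y)T$ columns. Throughout this section $f$ and $m$ are arbitrary.

\subsection{An Embedding That Controls the Columns}

Given a distribution $\nu$ on pairs of sequences $(x^+,x^-)$, draw $m$ independent pairs $(x_i^+,x_i^-)$ and two independent uniform sign vectors $\sigma,\sigma'$. Let $X^\sigma$ be the matrix with rows $x_i^{\sigma_i}$. Then
\begin{equation}\label{eq:pairs}
\E\frac1m\sum_i\sigma_if(x_i^{\sigma_i})=\frac12\E_\nu[f(x^+)-f(x^-)],\qquad \E\,\Phi(X^{\sigma'},\sigma)\le R_m(f).
\end{equation}
The inequality holds because $X^{\sigma'}$ is independent of $\sigma$. So $f$ cannot separate the pairs if $X^{\sigma'}$ can be permuted into $X^\sigma$. The first lemma says when this is nearly possible.

\begin{lemma}\label{lem:embed}
For every distribution $\mu$ on $[K]^T$ there is an embedding such that, for every $\nu$ whose two marginals average to $\mu$,
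\[\E\,\tau(X^{\sigma'},X^\sigma)\le\tfrac12K^m\,\E_\nu D(x^+,x^-).\]
\end{lemma}
\begin{proof}
Let $W$ have $m-1$ independent rows with law $\mu$. Give $e_t(a)$ one block in $\R^{[K]^m}$ for each possible value of $W$, namely $\sqrt{\Pr(W)}$ times the basis vector indexed by $(a,W_{:,t})$. Then $\norm{e_t(a)}=1$, and the block of $z(x)$ is $\sqrt{\Pr(W)}\,\col(x,W)$, where $(x,W)$ is $W$ with the row $x$ added. By the Cauchy--Schwarz and Jensen inequalities,
\[\E_W\,\tau\big((x,W),(x',W)\big)\le\tfrac12K^{m/2}\,\E_W\norm{\col(x,W)-\col(x',W)}\le\tfrac12K^{m/2}D(x,x').\]
Now pass from $X^{\sigma'}$ to $X^\sigma$ one row at a time. At step $i$ nothing changes unless $\sigma_i\ne\sigma_i'$, which has probability $1/2$. The other rows are i.i.d.\ with law $\mu$, and are independent of the $i$th pair and its signs. Reordering the rows of both matrices does not affect $\tau$. The triangle inequality therefore gives the bound $\frac m4K^{m/2}\,\E_\nu D$, and $m\le2K^{m/2}$.
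\end{proof}

\subsection{Matching Columns Exactly}

For an irregular $f$, matching most columns is not enough. For $I\subseteq[T]$ let $f_I(y)=\E_\kappa f(\kappa y)$, where $\kappa$ is a uniform permutation of the positions in $I$. The second lemma hides all mismatches inside $I$.

\begin{lemma}\label{lem:match}
Suppose $\cnt(x_i)=\cnt(y_i)$ for all $i$, and every $v\in[K]^m$ occurs at least $\tau(X,Y)T$ times among the columns of $Y$ in $I$. Then for every $\sigma$,
\[\frac1m\sum_i\sigma_if_I(y_i)\le\Phi(X,\sigma).\]
\end{lemma}
\begin{proof}
The multiplicities of a column $v$ in $X$ and in $Y$ differ by at most $\tau(X,Y)T$. Hence $v$ occurs in $X$ at least as often as it occurs in $Y$ outside $I$. So there is a permutation $\pi$ such that every $\pi x_i$ agrees with $y_i$ outside $I$. As the counts are equal, $\pi x_i$ is a rearrangement of $y_i$ within $I$, and $f_I(y_i)=\E_\kappa f(\kappa\pi x_i)$. Multiply by $\sigma_i$ and average over $i$.
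\end{proof}

\subsection{Shuffling a Large Set of Positions}

The third lemma shows that small Rademacher complexity lets us replace $f$ by $f_I$. Its proof uses the eigenvalue multiplicity argument familiar from \citet{gowers}. We need the fact that for $n\ge5$ every irreducible representation of $S_n$, other than the trivial and sign representations, has dimension at least $n-1$ \citep{james}.

\begin{lemma}\label{lem:shuffle}
For every sequence $y$ and nonempty $I\subseteq[T]$,
\[\E_\kappa|f(\kappa y)-f_I(y)|\le2R_m(f)+2^{m+1}\sqrt{K/|I|}.\]
\end{lemma}
\begin{proof}
Let $n=|I|$. The claim is trivial if $n\le2K$, so assume $n>2K$. Let $\Omega$ be the set of rearrangements of $y$ within $I$, with the uniform measure. On $\Omega$ put $s=\mathrm{sign}(f-\E f)$ and $u=(s-\E s)/2$. Then $|u|\le1$, $\E u=0$ and $\E uf=\frac12\E|f-\E f|$. Let $Y$ have independent rows $y_1,\dots,y_m$ uniform on $\Omega$. Since $1+\sigma_ju\ge0$,
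\[\E uf=\E\Big[\prod_j(1+\sigma_ju(y_j))\cdot\frac1m\sum_i\sigma_if(y_i)\Big]\le\E\Big[\prod_j(1+\sigma_ju(y_j))\cdot\Phi(Y,\sigma)\Big].\]
Expand the product on the right. The constant term contributes at most $R_m(f)$. It suffices to bound each of the other $2^m-1$ terms by $(n-1)^{-1/2}\le\sqrt{K/n}$.

Fix $\sigma$ and a term containing $u(y_j)$. Define $P:L^2(\Omega)\to L^2(\Omega^{m-1})$ by $Pv=\E_{y_j}[\Phi(Y,\sigma)v(y_j)]$. The term is at most $\norm{Pu}_{L^2}$. Because $|\Phi|\le1$, the trace of $P^*P$ is at most $1$. Because $\Phi$ is unchanged when all rows are permuted together, $P^*P$ commutes with the action of $S_n$. It therefore preserves the mean zero functions, and its eigenspaces there are representations of $S_n$.

These eigenspaces do not contain the trivial representation, as $S_n$ is transitive on $\Omega$. They do not contain the sign representation, as $n>K$ means that each point of $\Omega$ is fixed by a transposition. Each eigenvalue on the mean zero functions thus has multiplicity at least $n-1$, and so is at most $1/(n-1)$. This gives $\norm{Pu}_{L^2}\le(n-1)^{-1/2}$.
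\end{proof}

\subsection{Observations on Results}

No architecture is assumed in these lemmas. The average of positional embeddings appears because the column distribution is itself such an average: the other sequences in the sample act as the positional encoding of the current one. Stable functions need only Lemma~\ref{lem:embed}. The other two lemmas take the place of stability in the general case.

\section{RADEMACHER COMPLEXITY AND TRANSFORMERS}

\subsection{Analysis for Stable Functions}

\begin{theorem}\label{thm:stable}
Let $f:[K]^T\to[-1,1]$ be $\lambda$-stable. For every $m\ge1$ there is a pooling Transformer $g$ with constant $\lambda K^m$ such that
\[\norm{f-g}_\infty\le R_m(f).\]
\end{theorem}
\begin{proof}
Put $M=\lambda K^m$. Fix $\nu$ and take the embedding of Lemma~\ref{lem:embed} for the average of its marginals. Some permutation brings each row of $X^{\sigma'}$ within $d_H$-distance $\tau(X^{\sigma'},X^\sigma)$ of the corresponding row of $X^\sigma$. By stability,
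\[\frac1m\sum_i\sigma_if(x_i^{\sigma_i})\le\Phi(X^{\sigma'},\sigma)+\lambda\tau(X^{\sigma'},X^\sigma).\]
Taking expectations and using \eqref{eq:pairs} and Lemma~\ref{lem:embed}, we have found a $G\in\mathcal G$ with
\[\E_\nu\big[f(x^+)-f(x^-)-MD_G(x^+,x^-)\big]\le2R_m(f).\]
The left side is linear in $\nu$ and convex in $G$. By the minimax theorem, used as in the domination theorem of \citet{pietsch}, one $G$ works for every $\nu$. For this embedding,
\[f(x)-f(x')\le2R_m(f)+M\norm{z(x)-z(x')}\qquad\text{for all }x,x'.\]
Define the $M$-Lipschitz function
\[\phi(v)=R_m(f)+\min_{x'}\big[f(x')+M\norm{v-z(x')}\big].\]
Choosing $x'=x$ gives $\phi(z(x))\le f(x)+R_m(f)$, and the inequality for pairs gives $\phi(z(x))\ge f(x)-R_m(f)$. Clip $\phi$ to $[-1,1]$.
\end{proof}

\subsection{Arbitrary Functions}

Without stability, two changes are necessary. First, any function of the word counts, such as parity, has $R_m(f)=0$, so the approximation must be allowed to use the counts. Second, the indicator of one sequence has $R_m(f)\le\sqrt{2\log(m+1)/m}$ by \eqref{eq:union}, yet it can jump when two tokens are swapped. So isolated inputs must be ignored. These two changes are also sufficient.

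Let $N_\delta(x)$ be the law of $x$ after each token is independently replaced, with probability $\delta$, by a uniformly random word.

\begin{theorem}\label{thm:general}
Let $f:[K]^T\to[-1,1]$ be any function, let $m\ge1$ and $\delta\in(0,1]$, and put $M=10(K^3/\delta)^m$. There are an embedding and $M$-Lipschitz maps $\phi_k:\R^d\to[-1,1]$, one for each count vector $k$, such that for every $x\in[K]^T$,
\[\E_{y\sim N_\delta(x)}\big|f(y)-\phi_{\cnt(y)}(z(y))\big|\le3R_m(f)+\frac M{\sqrt T}.\]
\end{theorem}

Appendix~\ref{app:general} derives this from the three lemmas.

\subsection{Multiple Layers}

For a characterization we also need the Transformers above to generalize. The bounds of \citet{edelman} and \citet{trauger} do not show this, since the embedding now has $TKd$ trainable entries. \citet{edelman} remark that training the positional embeddings could make their covering bound linear in $T$. In fact no dependence on $T$ or $d$ arises at any depth, and only spectral norms are needed.

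\begin{theorem}\label{thm:upper}
For all $T$, all masks and all $m\ge2$,
\[\Rad_m(\TF(B,L,H))\le(2HB)^{CL}\sqrt{\frac{\log K}{\log m}}.\]
For every $m\ge K$ there is a $T$ for which the unmasked class satisfies
\[\Rad_m(\TF(B,L,1))\ge\frac19\min\Big\{1,\;B^L\sqrt{\frac{\log K}{\log m}}\Big\}.\]
\end{theorem}

The proof, in Appendix~\ref{app:upper}, covers the hidden states instead of the weights. Their Gaussian width stays bounded whatever $T$ and $d$ are. The rate in $m$ is much slower than the one available with fixed embeddings and $\norm{\cdot}_{1,1}$ constraints, and the lower bound shows that this is the true rate for the larger class.

\subsection{The Characterization}

\begin{theorem}\label{thm:main}
Fix $K$ and $\lambda$. For each $T$, let $\F_T$ be a symmetric class of $\lambda$-stable functions on $[K]^T$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\sup_T\Rad_m(\F_T)\to0$ as $m\to\infty$.
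\item[(b)] For every $\epsilon>0$ there is an $n$ such that, for each $T$, some learner learns all of $\F_T$ to error $\epsilon$ from $n$ examples.
\item[(c)] For every $\epsilon>0$ there are $B,L,H$ such that, for each $T$ and some choice of masks, every $f\in\F_T$ is uniformly within $\epsilon$ of a member of $\TF(B,L,H)$.
\item[(d)] For every $\epsilon>0$ there is an $r$ such that, for each $T$, every $f\in\F_T$ is uniformly within $\epsilon$ of a single layer Transformer
\[x\mapsto w^\top\mathrm{ReLU}\Big(W\,\frac1T\sum_te_t(x_t)+b\Big)\]
whose embedding dimension, hidden dimension and weight magnitudes are at most $r$.
\end{enumerate}
\end{theorem}
\begin{proof}
Under (a), empirical risk minimization with the squared loss has expected excess risk $O(\Rad_n(\F_T))$. The excess risk equals $\E(\hat f(x)-f(x))^2$, which gives (b). Lemma~\ref{lem:learner} shows that (b) implies (a). Clipping the output shows that (d) implies (c), and Theorem~\ref{thm:upper} shows that (c) implies (a).

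Assume (a). Theorem~\ref{thm:stable} approximates each $f$ within $\epsilon/3$ by some $\phi(z(x))$, with a constant $M$ independent of $T$ and $f$. The matrix $\Sigma=\frac1T\sum_{t,a}e_t(a)e_t(a)^\top$ has trace at most $K$. If $v$ is a unit vector orthogonal to its top $k$ eigenvectors, then
\[\langle v,z(x)\rangle^2\le\frac1T\sum_t\langle v,e_t(x_t)\rangle^2\le v^\top\Sigma v\le K/k.\]
Projecting the embedding onto the top $k=\lceil9KM^2/\epsilon^2\rceil$ eigenvectors therefore costs at most $\epsilon/3$. The $M$-Lipschitz maps from the unit ball of $\R^k$ to $[-1,1]$ form a compact set, and one hidden layer ReLU networks are dense in the continuous functions on that ball \citep{leshno}. Hence a finite list of networks, depending only on $k$, $M$ and $\epsilon$, approximates all of these maps within $\epsilon/3$. This proves (d).
\end{proof}

Once the bias is absorbed into the embedding, the model in (d) is the single layer architecture of \citet{trauger}, with every norm of its weight matrices bounded independently of $T$. The equivalence of (c) and (d) adds that, for these classes, depth and nonuniform attention do not enlarge the set of reachable targets. They can only change the constants.

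\section{THEORETICAL EXAMPLE: MASKED WORD PREDICTION}

Consider the masked word task used to train BERT \citep{devlin}. Let $x$ be the $T$ visible tokens, and let the label be $+1$ if the hidden word lies in a given set and $-1$ otherwise. The best predictor for the squared loss is the conditional mean $f(x)$ of the label. We make no assumption on the model used to fit it.

Call a learner \emph{equivariant} if applying one permutation to all training inputs and to the test input leaves the law of its prediction unchanged. Gradient descent from an i.i.d.\ initialization is equivariant for a fully connected network, and also for an unmasked Transformer with trainable positional embeddings. So is kernel regression with any kernel that depends only on $d_H$.

\begin{theorem}\label{thm:learner}
Suppose an equivariant learner learns $f$ to error $\epsilon$ from $n$ examples, and let $m=\lceil2n/\epsilon^2\rceil$. Then $R_m(f)\le2\epsilon$. If $f$ is $\lambda$-stable, it is uniformly within $2\epsilon$ of a pooling Transformer with constant $\lambda K^m$.
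\end{theorem}
\begin{proof}
Applying $\pi$ to the inputs turns examples for $x\mapsto f(\pi x)$ into examples for $f$ under another distribution. By equivariance, the learner learns the whole orbit of $f$. Apply Lemma~\ref{lem:learner} and Theorem~\ref{thm:stable}.
\end{proof}

The hypothesis concerns one target, not a class. If $f$ is not stable, Theorem~\ref{thm:general} applies with error $6\epsilon+M/\sqrt T$. Thus no equivariant architecture can achieve length independent sample complexity on a prediction problem unless word counts and one pooling layer already solve it on noisy inputs.

\section{SPARSITY AND THE LOGARITHMIC THRESHOLD}

We return to the claim that good length dependence reflects a bias toward sparse functions. Call a function with values in $[-1,1]$ \emph{$q$-sparse} if it depends on at most $q$ positions.

\begin{theorem}\label{thm:sparse}
Let $f$ be $\lambda$-stable with $R_m(f)\le\epsilon$, and let $q=\lceil\lambda^2K^{2m}/\epsilon^2\rceil$. Then $f$ is uniformly within $2\epsilon$ of a convex combination of $q$-sparse functions. Under each distribution, it is within $2\epsilon$ in $L^1$ of a single $q$-sparse function.
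\end{theorem}
\begin{proof}
Take $\phi$ and $z$ from Theorem~\ref{thm:stable}. Let $z_S(x)$ be the average of $e_t(x_t)$ over a list $S$ of $q$ independent uniform positions. Then $\E_S\norm{z_S(x)-z(x)}^2\le1/q$, so $\E_S|\phi(z_S(x))-f(x)|\le2\epsilon$ for every $x$. Both claims follow by averaging.
\end{proof}

Length independence therefore does imply sparsity, as \citet{trauger} suggested, although in a particular form: a random choice of positions suffices. The sparse majority task from their experiment is not of this form when the index set is unknown. Let $f$ be the $\pm1$ majority of $j$ bits, with $j$ odd, and let $\pi$ swap these positions with $j$ others. For uniform $y$ we have $\E|f(y)-f(\pi y)|=1$, while $\cnt(y)=\cnt(\pi y)$ and $D(y,\pi y)\le4j/T$. Theorem~\ref{thm:general} with $\delta=1$ gives
\[1\le6R_m(f)+10\cdot8^m\big(2/\sqrt T+4j/T\big).\]
For fixed $j$ this recovers the familiar fact that order $\log T$ samples are needed.

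Theorems~\ref{thm:stable} and \ref{thm:sparse} remain informative up to that order. For fixed $K$, $\lambda$ and $\epsilon$, if $R_m(f)\le\epsilon$ with $m=o(\log T)$, then both the Transformer's constant and the sparsity are $T^{o(1)}$. At $m=O(\log T)$ both conclusions fail, even for deep Transformers.

\begin{theorem}\label{thm:threshold}
Let $K=2$. For every large $T$ there is a $240$-stable function $f$ with the following properties.
\begin{enumerate}
\item[(i)] For every $\epsilon>0$, $R_m(f)\le\epsilon$ whenever $m\ge C_\epsilon\log T$, where $C_\epsilon$ depends only on $\epsilon$.
\item[(ii)] If $f$ is uniformly within $1/8$ of an unmasked member of $\TF(B,L,H)$, then $(2HB)^L\ge T^c$.
\item[(iii)] $f$ is not uniformly within $1/8$ of any convex combination of $\lfloor T/1000\rfloor$-sparse functions.
\end{enumerate}
\end{theorem}

The function is built from a random code in Appendix~\ref{app:threshold}. It shows that the exponential dependence on $m$ in Theorem~\ref{thm:stable} is necessary. It also shows that removing $\log T$ from a generalization bound changes what the bound says about the class.

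\section{CONCLUSION AND FUTURE WORK}

For symmetric classes of stable functions, sequence length independent generalization is equivalent to approximation by norm-bounded Transformers. Without stability, such generalization still forces the same structure, up to word counts and a little input noise. The structure persists for every sample size $o(\log T)$ and can disappear at order $\log T$.

Two questions remain. Convolutional, recurrent and causally masked learners know the order of the positions, and we do not know the analogous characterization under their weaker symmetries. It would also be useful to identify which symmetric classes attain the rate $m^{-1/2}$ uniformly in $T$.

\appendix
\begin{center}\LARGE\bf Appendix\end{center}

\section{Proof for Arbitrary Functions (Theorem \ref{thm:general})}\label{app:general}

\paragraph{Reduction to one distribution.}
Let $\mathcal P$ be the set of $g:[K]^T\to[-1,1]$ for which some $G\in\mathcal G$ satisfies
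\begin{equation}\label{eq:lip}
g(y)-g(y')\le MD_G(y,y')\qquad\text{whenever }\cnt(y)=\cnt(y').
\end{equation}
These constraints are closed and jointly convex in $(g,G)$, so $\mathcal P$ is compact and convex. Each $g\in\mathcal P$ has the form required by the theorem: take
\[\phi_k(v)=\min_{y:\,\cnt(y)=k}\big[g(y)+M\norm{v-z(y)}\big]\]
and clip it. The error is convex in $g$ and linear in the distribution of $x$. By the minimax theorem, it is enough to fix a distribution of $x$, let $\mu$ be the resulting law of $y\sim N_\delta(x)$, and find $g\in\mathcal P$ with $\E_\mu|f-g|\le3R_m(f)+M/\sqrt T$.

\paragraph{Reduction to pairs.}
Take the embedding of Lemma~\ref{lem:embed} for $\mu$. Let $V$ be the minimum of $\E_\mu|f-g|$ over real valued $g$ satisfying \eqref{eq:lip} for this embedding. Clipping shows that the minimum is attained in $\mathcal P$. By linear programming duality,
\[V=\max_\gamma\sum_{y,y'}\gamma(y,y')\big[f(y)-f(y')-MD(y,y')\big].\]
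Here $\gamma\ge0$ is supported on pairs with equal counts, and its marginals $\gamma_1,\gamma_2$ satisfy $|\gamma_1-\gamma_2|\le\mu$.

Choose an optimal $\gamma$ of least total mass. It puts no mass on the diagonal. If it put mass on both $(y'',y)$ and $(y,y')$, we could remove a small amount from each and add that amount to $(y'',y')$. This would preserve $\gamma_1-\gamma_2$ and lower the total mass, and by the triangle inequality it would not lower the objective. So $\gamma_1$ and $\gamma_2$ have disjoint supports, and $\gamma_1+\gamma_2\le\mu$.

Let $\nu$ be $2\gamma$ plus the measure $\mu-\gamma_1-\gamma_2$ placed on the diagonal. Then $\nu$ is a distribution on pairs with equal counts, its marginals average to $\mu$, and
\begin{equation}\label{eq:V}
V=\tfrac12\E_\nu[f(x^+)-f(x^-)]-\tfrac M2\E_\nu D(x^+,x^-).
\end{equation}

\paragraph{Applying the three lemmas.}
Form $X=X^{\sigma'}$ and $Y=X^\sigma$ from $\nu$ as in Section 3. Corresponding rows have equal counts. The rows $y_i$ of $Y$ are i.i.d.\ with law $\mu$. We may therefore adjoin a clean matrix $U$, drawn from its conditional law given $Y$, so that given $U$ the entries of $Y$ are independent noisy copies of the entries of $U$. Let $I$ be a largest set of positions at which the columns of $U$ are identical, with ties broken by a fixed rule. Then $|I|\ge T/K^m$.

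Given $U$, the law of $y_i$ is invariant under permutations of $I$. Lemma~\ref{lem:shuffle} gives
\begin{equation}\label{eq:fI}
\E|f(y_i)-f_I(y_i)|\le2R_m(f)+2^{m+1}\sqrt{K^{m+1}/T}\le2R_m(f)+2K^{2m}/\sqrt T.
\end{equation}

Put $\theta=(\delta/K^2)^m$, so that $K^m/\theta=M/10$. Let $\mathcal E$ be the event that $\tau(X,Y)\le\theta/2$ and every $v\in[K]^m$ occurs at least $\theta T/2$ times among the columns of $Y$ in $I$. Given $U$, the number of such occurrences of $v$ is binomial with mean at least $(\delta/K)^m|I|\ge\theta T$. By Chebyshev's inequality it is below $\theta T/2$ with probability at most $4/(\theta T)$. Markov's inequality and Lemma~\ref{lem:embed} then give
\[\Pr(\mathcal E^c)\le\frac{4K^m}{\theta T}+\frac{2\,\E\tau(X,Y)}\theta\le\frac M{10}\Big(\frac4T+\E_\nu D\Big).\]

On $\mathcal E$, Lemma~\ref{lem:match} gives $\frac1m\sum_i\sigma_if_I(y_i)\le\Phi(X,\sigma)$. Off $\mathcal E$, the two sides differ by at most $2$. Combining this with \eqref{eq:pairs} and \eqref{eq:fI},
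\[\tfrac12\E_\nu[f(x^+)-f(x^-)]\le3R_m(f)+\frac{2K^{2m}}{\sqrt T}+\frac{4M}{5T}+\frac M5\E_\nu D.\]
Since $2K^{2m}\le M/5$, equation \eqref{eq:V} yields $V\le3R_m(f)+M/\sqrt T$. \qed

\section{Proof of the Multiple Layer Bound (Theorem \ref{thm:upper})}\label{app:upper}

The Gaussian width of a finite set $S$ is $\omega(S)=\E\max_{v\in S}\langle\xi,v\rangle$, where $\xi$ is a standard Gaussian vector. We use three standard results \citep{blm,vershynin}.
\begin{itemize}
\item Sudakov--Fernique: if $\phi$ is $B$-Lipschitz, then $\omega(\phi(S))\le B\omega(S)$.
\item Sudakov: $S$ contains a $\delta$-net of size at most $\exp(C\omega(S)^2/\delta^2)$.
\item Concentration: if $F$ is $1$-Lipschitz, then $\E\exp(u(F(\xi)-\E F))\le\exp(u^2/2)$ for all $u$.
\end{itemize}
Throughout this appendix $\Lambda=(14HB^2)^L$ and $0<\epsilon\le1$.

\begin{lemma}\label{lem:width}
Fix a member of $\TF(B,L,H)$. As $x$ ranges over $[K]^T$, the set of values of any one $h_t^l$ or $z_t^{l,j}$ has Gaussian width at most $\Lambda\sqrt{2\log K}$.
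\end{lemma}
\begin{proof}
We show by induction that the widths in layer $l$ are at most $\omega_l=(4HB^2)^l\sqrt{2\log K}$. Note that $\omega_l\ge1$. Each $h_t^0$ takes at most $K$ values in $\Ball$, which gives the base case.

Let $F_s(\xi)=\max_x\langle\xi,h_s^{l-1}(x)\rangle$, a $1$-Lipschitz function. The scores are bounded by $B$, so $p_{ts}\le e^{2B}A_{ts}$ for every input. For $u>0$ and every $x$, Jensen's inequality gives
\[\langle\xi,z_t^{l,j}(x)\rangle\le\omega_{l-1}+\sum_sp_{ts}(F_s-\E F_s)\le\omega_{l-1}+\frac1u\log\Big(e^{2B}\sum_sA_{ts}e^{u(F_s-\E F_s)}\Big).\]
The right side does not depend on $x$. Its expectation is at most $\omega_{l-1}+2B/u+u/2$, which equals $\omega_{l-1}+2\sqrt B\le\omega_l$ at $u=2\sqrt B$. The width of a Cartesian product is the sum of the widths. By Sudakov--Fernique, the values of $h_t^l$ have width at most $B(\omega_{l-1}+H(\omega_{l-1}+2\sqrt B))\le\omega_l$.
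\end{proof}

Call the node $(l,t)$ \emph{active} if $h_t^l$ is needed to compute $h_0^L$, given the supports of the masks.

\begin{lemma}\label{lem:tables}
Suppose each mask row has at most $n$ nonzero entries and at most $J$ nodes are active. Then
\[\log\mathcal N(\TF(B,L,H),\epsilon)\le Jn\,K^{(2HB)^{CL}/\epsilon^2}.\]
\end{lemma}
\begin{proof}
Let $\delta=\epsilon/(3\Lambda)$ and fix a Transformer. By Lemma~\ref{lem:width} and Sudakov's inequality, each of its sets of values contains a $\delta$-net with at most $N=K^{C\Lambda^4/\epsilon^2}$ points. We number the points of each net, using the tokens themselves in layer $0$. For each active node $(l,t)$ with $l\ge1$, record the following tables, indexed by these numbers.
\begin{enumerate}
\item For each head and each $s$ with $A_{ts}>0$: the score $\psi_{ts}$ on all pairs of net points, rounded to a multiple of $\delta$.
\item For the same indices: the squared distances between net points of $h_s^{l-1}$ and net points of $z_t^{l,j}$, rounded to a multiple of $\delta^2$.
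\item For each tuple of net points of the arguments of $\phi_t^l$: the number of the net point of $h_t^l$ nearest to its image.
\end{enumerate}
Also record $w^\top v$ to accuracy $\delta$ for each net point $v$ of $h_0^L$. The logarithm of the number of possible collections of tables is at most
\[J\big(2HnN^2\log(CB/\delta^2)+N^{H+1}\log N\big)+N\log(C/\delta),\]
which is within the claimed bound. It remains to compute the Transformer to accuracy $\epsilon$ from the tables and masks alone.

Suppose we know the numbers of net points $v_s$ within $\eta$ of the active states $h_s^{l-1}$. Fix $t$ and a head, with true weights $p$ and true output $z$. The first table gives all scores to accuracy $2B\eta+\delta$, and hence weights $\tilde p$. The derivative of softmax in a direction $a$ has $\ell_1$ norm $\E_p|a-\E_pa|\le\norm{a}_\infty$. So $\norm{\tilde p-p}_1\le2B\eta+\delta$, and $\tilde z=\sum_s\tilde p_sv_s$ is within $3B\eta+\delta$ of $z$.

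For any $\zeta$, the sum $\sum_s\tilde p_s\norm{v_s-\zeta}^2$ equals $\norm{\tilde z-\zeta}^2$ plus a term that does not depend on $\zeta$. Let $\zeta$ be the net point minimizing this sum, as computed from the second table. Then
\[\norm{\tilde z-\zeta}^2\le(\norm{\tilde z-z}+\delta)^2+2\delta^2,\qquad\text{so}\qquad\norm{\zeta-z}\le6B\eta+5\delta.\]
The image under $\phi_t^l$ of the chosen net points is therefore within $E=B(\eta+H(6B\eta+5\delta))$ of $h_t^l$. The third table returns a net point within $2E+\delta\le14HB^2(\eta+\delta)$ of $h_t^l$. Starting from $\eta=0$, the error after $L$ layers is at most $2\Lambda\delta$. The readout adds at most $\delta$.
\end{proof}

The next lemma makes $n$ and $J$ independent of $T$.

\begin{lemma}\label{lem:sample}
Independently replace each row of each mask by the empirical distribution of $n$ draws from it. If $g\in\TF(B,L,H)$ becomes $\hat g$, then $\E|\hat g(x)-g(x)|\le2\Lambda e^{2BL}/\sqrt n$ for every $x$.
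\end{lemma}
\begin{proof}
Let $\Delta_l=\max_t\E\|\hat h_t^l-h_t^l\|$, so that $\Delta_0=0$. Fix a node and a head of layer $l$, with true output $z$ and sampled positions $s_1,\dots,s_n$. Write $v_i=h_{s_i}^{l-1}$ and $a_i=\exp\psi_{ts_i}(h_t^{l-1},v_i)$, and put hats on the same quantities in $\hat g$. Let $\tilde z=\sum_ia_iv_i/\sum_ia_i$.

The vectors $a_i(v_i-z)$ are independent, centered and of norm at most $2e^B$, while $\sum_ia_i\ge ne^{-B}$. Hence $\E\norm{\tilde z-z}\le2e^{2B}/\sqrt n$. Next,
\[\hat z-\tilde z=\frac{\sum_i\big[\hat a_i(\hat v_i-v_i)+(\hat a_i-a_i)(v_i-\tilde z)\big]}{\sum_i\hat a_i},\]
and $|\hat a_i-a_i|\le Be^B(\|\hat h_t^{l-1}-h_t^{l-1}\|+\norm{\hat v_i-v_i})$. The $s_i$ are independent of the draws in earlier layers, so $\E\norm{\hat z-\tilde z}\le e^{2B}(1+4B)\Delta_{l-1}$. Applying $\phi_t^l$ gives
\[\Delta_l\le6HB^2e^{2B}\big(\Delta_{l-1}+n^{-1/2}\big),\]
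and iterating proves the claim.
\end{proof}

\paragraph{Upper bound.}
Take $n=\lceil4\Lambda^2e^{4BL}/\epsilon^2\rceil$. The sampled masks have at most $J=2(Hn+1)^L$ active nodes, and $\log(Jn)\le(2HB)^{CL}/\epsilon^2$. Their law does not depend on $g$. Applying Lemma~\ref{lem:tables} to the sampled masks therefore produces a random cover with error $2\epsilon$, in the sense of Lemma~\ref{lem:cover}. For some $\Gamma=(2HB)^{CL}$ we obtain
\[\Rad_m(\TF(B,L,H))\le2\epsilon+\sqrt{K^{\Gamma^2/\epsilon^2}/m}.\]
Choose $\epsilon=\Gamma\sqrt{2\log K/\log m}$. If this exceeds $1$, the claim is trivial. Otherwise the second term is $m^{-1/4}\le C/\sqrt{\log m}$.

\paragraph{Lower bound.}
Let $T=\lceil4\log m/\log K\rceil\le5\log m/\log K$. A $d_H$-ball of radius $1/8$ has at most $2^{0.55T}K^{T/8}\le K^{3T/4}$ points. A greedy choice thus gives $m\le K^{T/4}$ sequences at pairwise distance at least $1/8$.

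Take the vectors $e_t(a)$ orthonormal and all scores zero. The pooled vectors of these sequences have norm $T^{-1/2}$ and pairwise distance at least $T^{-1/2}/2$. Use the first $L-1$ layers to multiply the pooled vector by $\min\{B^{L-1},\sqrt T\}$, which keeps it in $\Ball$. Let $\gamma=\frac14\min\{1,B^L/\sqrt T\}$. Every assignment of the values $\pm\gamma$ to the $m$ resulting points is $B$-Lipschitz, so by Lipschitz extension the last layer realizes it. Hence $\Rad_m\ge\gamma$, and $4\sqrt5<9$. \qed

\section{Proof of the Logarithmic Threshold (Theorem \ref{thm:threshold})}\label{app:threshold}

Identify the vocabulary with $\{\pm1\}$. Put $\rho=1/240$, $Q=\lfloor e^{T/1000}\rfloor$ and $k=3\lceil1000\log T\rceil$.

\begin{lemma}\label{lem:code}
For large $T$ there are $u_1,\dots,u_Q\in\{\pm1\}^T$, at pairwise distance at least $0.4$, with the following property. If a permutation $\kappa$ moves more than $T/10$ positions, then at most $k$ ordered pairs $(i,j)$ satisfy $d_H(\kappa u_i,u_j)\le2\rho$.
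\end{lemma}
\begin{proof}
Draw the $u_i$ independently and uniformly. By Hoeffding's inequality, the distance condition fails with probability at most $Q^2e^{-T/50}=o(1)$.

Fix $\kappa$. For $i\ne j$, the event $d_H(\kappa u_i,u_j)\le2\rho$ has probability at most $e^{-T/240}$, again by Hoeffding's inequality. The same bound holds for $i=j$. Indeed, the cycles of $\kappa$ contain at least $T/30$ disjoint pairs $\{t,\kappa(t)\}$. Each contributes a mismatch independently with probability $1/2$, and the event allows at most $T/120$ mismatches.

Under the distance condition, each index occurs in the close pairs at most once as $i$ and once as $j$. So each close pair shares an index with at most two others. More than $k$ close pairs would thus include $k/3$ with disjoint indices, and for fixed such pairs the events are independent. The union bound over $\kappa$ and the pairs is
\[T!\,\big(Q^2e^{-T/240}\big)^{k/3}\le T^Te^{-2T\log T}=o(1).\qedhere\]
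\end{proof}

Let $\beta(r)=\max\{0,1-r/\rho\}$. For each nonempty subset $\mathcal U$ of this code, define the $240$-stable function
\[f_{\mathcal U}(x)=\max_{u\in\mathcal U}\beta(d_H(x,u)).\]
We show that every $f=f_{\mathcal U}$ satisfies (i), and that some choice of $\mathcal U$ also satisfies (ii) and (iii).

\paragraph{Property (i).}
Fix $\epsilon\in(0,1)$, let $n=\lceil5k/\epsilon^2\rceil$, and fix a sample of size $m\ge n$ with empirical measure $\mu$. For each $\pi$, the balls $\{x:d_H(\pi x,u)<\rho\}$ with $u\in\mathcal U$ are disjoint. Call such a ball heavy if its mass exceeds $1/n$, and let $O_\pi$ be the union of the other balls.

Call $\pi$ and $\pi'$ far if $\pi'\pi^{-1}$ moves more than $T/10$ positions. If the ball of $\pi$ for $u_i$ meets the ball of $\pi'$ for $u_j$, then $d_H(\pi'\pi^{-1}u_i,u_j)\le2\rho$. Lemma~\ref{lem:code} therefore gives $\mu(O_\pi\cap O_{\pi'})\le k/n\le\epsilon^2/5$ for far permutations.

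Among the permutations with $\mu(O_\pi)>\epsilon$, take a maximal pairwise far family $\Pi$. If it had $N=\lceil2/\epsilon\rceil\le3/\epsilon$ members or more, the union of $N$ of their sets would have mass at least $N\epsilon-N^2\epsilon^2/10>1$. Hence $|\Pi|\le2/\epsilon$. We split the orbit into $|\Pi|+1$ classes.

First suppose $\mu(O_\pi)>\epsilon$. Then $\pi$ is not far from some $\pi_0\in\Pi$, so $d_H(\pi x,\pi_0x)\le1/10$ for all $x$. Let $u^{(i)}$ be a member of $\mathcal U$ nearest to $\pi_0x_i$. Since $\rho+1/10<0.2$, no other member can be within $\rho$ of $\pi x_i$. Thus
\[f(\pi x_i)=\beta\big(d_H(\pi x_i,u^{(i)})\big).\]
The vector $(d_H(\pi x_i,u^{(i)}))_{i\le m}$ lies in the convex hull of the $T^2$ vectors $(\mathbf 1[x_{i,s}\ne u^{(i)}_t])_{i\le m}$. By contraction and \eqref{eq:union}, the class belonging to $\pi_0$ has Rademacher complexity at most $480\sqrt{\log T/m}$.

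Now suppose $\mu(O_\pi)\le\epsilon$. Up to error $\epsilon$ in $L^1(\mu)$, the function $f(\pi\,\cdot)$ is a sum of at most $n$ bumps $\beta(d_H(\cdot,b_j))$, one for each heavy ball. Choose a sample point in each heavy ball as its anchor. There are at most $(em/n)^n$ possible sets of anchors. Fix one, and let $I_j$ index the sample points within $2\rho$ of the $j$th anchor. The $j$th bump vanishes on the sample outside $I_j$, and the $I_j$ are disjoint because $6\rho<0.4$. Since $d_H(x,b)=\frac12-\frac1{2T}\langle x,b\rangle$, contraction gives
\[\E_\sigma\max_b\sum_{i\in I_j}\sigma_i\beta(d_H(x_i,b))\le\frac{120}T\,\E_\sigma\Big\|\sum_{i\in I_j}\sigma_ix_i\Big\|_1\le120\sqrt{|I_j|}.\]
The sum over $j$ is at most $120\sqrt{nm}$.

Applying \eqref{eq:union} to the sets of anchors, and then to the $|\Pi|+1$ classes, we conclude that
\[R_m(f)\le\epsilon+C\sqrt{\frac nm\log\frac{em}n}.\]
This is at most $2\epsilon$ once $m/n$ exceeds a constant depending only on $\epsilon$. As $n=O(\epsilon^{-2}\log T)$, replacing $\epsilon$ by $\epsilon/2$ proves (i).

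\paragraph{Properties (ii) and (iii).}
The $2^Q-1$ functions $f_{\mathcal U}$ are at pairwise uniform distance $1$. So at most $\mathcal N(\F,1/4)$ of them lie within $1/8$ of a class $\F$. It suffices to show that $\log\mathcal N(\F,1/4)=o(Q)$ for each of the two classes in question.

For (ii), take the union of the unmasked classes with $(2HB)^L\le T^c$. There are at most $T^2$ pairs $(L,H)$, and for each we may take the largest permitted $B$. Apply Lemma~\ref{lem:tables} with $T$ nonzero entries per row and $J\le(L+1)(T+1)$. If $c$ is small enough, the log covering number is at most $T^C2^{16\sqrt T}=o(Q)$.

For (iii), let $q=\lfloor T/1000\rfloor$. By Hoeffding's inequality and a union bound over the $2^T$ inputs, a convex combination of $q$-sparse functions is uniformly within $1/8$ of an average of $CT$ of them. Each of these is specified to accuracy $1/8$ by $T+C2^q$ bits. The log covering number is thus at most $CT(T+2^q)=o(Q)$. \qed

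\end{document}
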